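# Strong and Width-Uniform Stochastic Modified Equations for Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li, Luo and Xu approximated dropout training of two-layer networks by a stochastic modified equation (SME). Their theorem gives weak orders one and two at fixed width, on a time interval where certain moments are assumed to be bounded. We prove that the SME approximates dropout in the strong sense, on every finite time interval, with no moment assumption and no nondegeneracy of the noise. For learning rate $\varepsilon$, the two processes can be coupled so that each parameter is matched to $O(\varepsilon)$ at a given time, or to $O(\varepsilon\log^3(1/\varepsilon))$ along the whole trajectory. We also obtain weak order two for $C^3$ test functions. Under mean-field scaling, the constants in these three bounds do not depend on the width. The bounds are proved after a cutoff that leaves dropout unchanged and, for widths up to $e^{c/\varepsilon}$, changes the SME only with exponentially small probability. At fixed width, the optimal pathwise error is of order $\varepsilon\log(1/\varepsilon)$, and the optimal weak order for $C^s$ test functions is $\min\{s,(s+1)/2,2\}$.

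## 1 Introduction

Dropout trains a neural network (NN) by switching off a fresh random set of neurons at every step (Srivastava et al., 2014). The masks modify the average loss and add noise to the gradient. A continuous-time model of training should capture both effects, and it should remain accurate when the network is wide.

Zhang et al. (2023) proposed such a model for two-layer NNs, using the stochastic modified equations (SMEs) of Li et al. (2017). Their main theorem gives weak order one for test functions in $C_b^4$ and, with a corrected drift, weak order two for test functions in $C_b^6$. It assumes that both processes have bounded sixth moments up to some time $T^*$. It does not track the width, and it does not compare trajectories.

In this paper, we first remove the moment assumption, which can fail for every $T^*>0$, and allow any finite horizon. We then couple dropout with the SME at strong order one, up to logarithms when the whole trajectory is compared. The fluctuations of dropout have size $\sqrt\varepsilon$, so the SME reproduces the fluctuations themselves, neuron by neuron. Under mean-field scaling, the constants are independent of the width. The two weak estimates now need only $C_b^1$ and $C_b^3$ test functions. Finally, we prove lower bounds that match the fixed-width rates.

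The main difficulty is the dimension of the noise. At width $m$, it involves $m(m+1)/2$ uncorrelated but dependent variables, and this number may be far larger than the number of training steps. We construct a Gaussian coupling that treats the linear and quadratic mask variables on different scales.

## 2 Related works

Weak approximation of stochastic gradient descent (SGD) by SMEs was developed by Li et al. (2017, 2019) and, through semigroups, by Feng et al. (2018). Gess et al. (2023) replace the square root of the covariance by a smooth factor, an idea that we also use. They prove weak order two for $C_b^4$ test functions, including mean-field systems in which all neurons are driven by one common data sample. Dropout differs in having an independent mask for each neuron. Cerrai et al. (2026) prove a second-order weak estimate in Hilbert spaces. Chizat et al. (2025) identify the infinite-width limits of dropout, and Maass and Chizat (2026) treat residual networks. Our comparison is with a diffusion at the same finite width.

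The closest strong estimate for SMEs that we know is due to Fontaine et al. (2021). For a constant step size, their bound is $C(\sqrt\varepsilon\,\mathsf w+\varepsilon)(1+\log(1/\varepsilon))$, where $\mathsf w$ measures the Wasserstein distance between the noise of one step and a Gaussian. They remark that for non-Gaussian noise the diffusion might be no better than gradient flow. For dropout, $\mathsf w$ does not tend to zero, so their bound has order $1/2$. Other strong approximations of stochastic recursions appear in Pezeshki-Esfahani and Heunis (1997) and Keslin and Wu (2026). At fixed width, our pathwise bound follows the classical route of linearization and a Komlós–Major–Tusnády (KMT) coupling (Zaitsev, 1998). The constants of that coupling grow with the dimension.

Our width-uniform coupling uses transport along the heat flow (Otto and Villani, 2000). We estimate its velocity with exchangeable pairs and a Hermite expansion, following Bonis (2020) and Fang and Koike (2023). Ye and Austern (2025) use related estimates for KMT bounds. The dyadic smoothing noise resembles the binary tree mechanism of Dwork et al. (2010). The step specific to dropout is a cancellation among the quadratic mask variables, proved in Appendix C.2.

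## 3 Preliminary

### 3.1 Notations

We write $n$ for the sample size, $m$ for the width, $d$ for the input dimension, $D=m(d+1)$, and $[m]=\{1,\dots,m\}$. The Euclidean norm of a vector or tensor is $|\cdot|$. The $L^r$ norm of a random variable is $\|\cdot\|_r$. For a random vector $V\in\mathbb R^D$ and a function $g$ on $\mathbb R^D$, set
$$
\|V\|_{(r)}=\max_{i\in[D]}\|V_i\|_r,\qquad
\|g\|_{C^M}=\sum_{u=0}^M\ \sum_{i_1,\dots,i_u\in[D]}\sup|\partial_{i_1}\cdots\partial_{i_u}g| .
$$
Up to a factor $M!$, the latter is the norm used by Zhang et al. (2023). It is bounded independently of $m$ for a fixed $C_b^M$ function of finitely many neurons, or of averages of $C_b^M$ functions over all neurons.

### 3.2 Two-layer neural networks and loss function

Let $q_k=(a_k,w_k)\in\mathbb R^{1+d}$ and $\theta=(q_1,\dots,q_m)$. We consider
$$
f_\theta(x)=\lambda\sum_{k=1}^m a_k\sigma(w_k^{\mathsf T}x),\qquad\lambda>0 .
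$$
The choice $\lambda=1$ is the model of Zhang et al. (2023), and $\lambda=1/m$ is the mean-field scaling. As in their paper, $\sigma$ is smooth and $1$-Lipschitz. For data $(x_i,y_i)_{i\in[n]}$, put
$$
\phi(a,w)=n^{-1/2}\big(a\sigma(w^{\mathsf T}x_i)\big)_{i\in[n]},\qquad y=n^{-1/2}(y_i)_{i\in[n]} .
$$
The quadratic loss is then $\frac12|\lambda\sum_k\phi(q_k)-y|^2$.

The initial value $\theta_0$ is deterministic. We fix a number $c_0$ that bounds $\lambda m$, all $|x_i|$ and $|y_i|$, and the initial norms of all neurons. Every given network and data set admit such a number.

### 3.3 Dropout

Fix $p\in(0,1)$ and $T>0$. The masks $\eta^1,\eta^2,\dots\in\mathbb R^m$ have independent entries, equal to $1/p$ with probability $p$ and to $0$ otherwise. With
$$
R^{\rm drop}(\theta;\eta)=\tfrac12\Big|\lambda\sum_k\eta_k\phi(q_k)-y\Big|^2,\qquad H=-\lambda^{-1}\nabla_\theta R^{\rm drop},
$$
the dropout iteration is
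$$
\theta_N=\theta_{N-1}+\varepsilon H(\theta_{N-1};\eta^N),\qquad N\le N_T:=\lfloor T/\varepsilon\rfloor. \tag{1}
$$
We write $t_N=N\varepsilon$.

*Unless stated otherwise, the positive constants $C,c,R,\varepsilon_0$ depend only on $T,p,d,\sigma,c_0$. Subscripts indicate further dependence.* In particular, the width enters these constants only through the bound $\lambda m\le c_0$.

## 4 Stochastic modified equations for dropout

### 4.1 Modified loss

Let $\kappa=\sqrt{(1-p)/p}$. Averaging over the mask gives the modified loss
$$
L(\theta)=\tfrac12\Big|\lambda\sum_k\phi(q_k)-y\Big|^2+\frac{\lambda^2\kappa^2}{2}\sum_k|\phi(q_k)|^2 .
$$
Put $h=\mathbb E_\eta H=-\lambda^{-1}\nabla L$ and $\Sigma=\operatorname{Cov}_\eta(H)$. We use the two drifts
$$
b^{(1)}=h,\qquad b^{(2)}=h-\frac\varepsilon2(\mathrm Dh)h .
$$
For $\lambda=1$, they are the drifts $-\nabla L$ and $-\nabla(L+\frac\varepsilon4|\nabla L|^2)$ of Zhang et al. (2023).

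### 4.2 Stochastic modified equations

Section 5.1 gives a smooth rectangular matrix $S$ with $SS^{\mathsf T}=\Sigma$. For $b\in\{b^{(1)},b^{(2)}\}$, the SME is
$$
\mathrm d\Theta_t=b(\Theta_t)\,\mathrm dt+\sqrt\varepsilon\,S(\Theta_t)\,\mathrm dW_t,\qquad\Theta_0=\theta_0. \tag{2}
$$
Its coefficients are locally Lipschitz, so it has a unique solution $\Theta^\circ$ up to explosion. The equation written with $\Sigma^{1/2}$ has the same generator, and hence the same law.

The following deterministic bound replaces the moment assumption.

**Lemma 1.** *There are $R$ and $\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$ and every sequence of masks, all neurons of $\theta_0,\dots,\theta_{N_T}$ have norm at most $R$.*

Fix a smooth compactly supported function $\chi$ on $\mathbb R^{1+d}$ that equals one on $\{|q|\le R+2\}$. Replacing $\phi$ by $\chi\phi$ does not change (1). We denote by $\Theta$ the solution of (2) after this replacement.

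A *coupling* is a joint law of the mask sequence and $W$ with the prescribed marginals. It need not be adapted.

**Theorem 1.** *For every $T>0$ there is $\varepsilon_0>0$ such that the following statements hold for all $m$, $n$, $\varepsilon\le\varepsilon_0$ and $r\ge2$. Parts (i), (ii) and (iv) hold for both drifts.*

*(i) (Strong order one.) For each $N\le N_T$ there is a coupling with*
$$
\|\theta_N-\Theta_{t_N}\|_{(r)}\le C_r\,\varepsilon .
$$
*In particular, $|\mathbb Eg(\theta_N)-\mathbb Eg(\Theta_{t_N})|\le C\|g\|_{C^1}\,\varepsilon$.*

*(ii) (Whole trajectories.) There is a coupling with*
$$
\max_{i\in[D]}\Big\|\max_{N\le N_T}|\theta_{N,i}-\Theta_{t_N,i}|\Big\|_r\le C_r\,\varepsilon\log^3(1/\varepsilon).
$$
*There is also a coupling for which the left side is at most $C_{r,m}\,\varepsilon\log(1/\varepsilon)$.*

*(iii) (Weak order two.) If $b=b^{(2)}$, then for all $N\le N_T$,*
$$
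|\mathbb Eg(\theta_N)-\mathbb Eg(\Theta_{t_N})|\le C\|g\|_{C^3}\,\varepsilon^2 .
$$

*(iv) (Removing the cutoff.) Outside an event of probability at most $Cme^{-c/\varepsilon}$, the process $\Theta^\circ$ exists on $[0,T]$ and equals $\Theta$ there.*

By (iv), the first three parts also hold for the original equation whenever $m\le e^{c/(2\varepsilon)}$. For this purpose, distances are truncated at $1$; after an explosion, the distance is set to $1$ and $g$ to $0$. Taking $\lambda=1$, we recover both assertions of the main theorem of Zhang et al. (2023), for every $T$, for larger classes of test functions, and without their Assumption 1.

For $s=M+\gamma$ with $M$ a nonnegative integer and $0<\gamma\le1$, let $\|g\|_{\mathcal C^s}$ be the usual Hölder norm of $C_b^{M,\gamma}$. Define
$$
\alpha(s)=\min\Big\{s,\ \frac{s+1}2,\ 2\Big\}.
$$

**Corollary 1.** *Let $b=b^{(2)}$ and $s>0$. If $g$ depends on at most $D_0$ coordinates, then*
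$$
\max_{N\le N_T}|\mathbb Eg(\theta_N)-\mathbb Eg(\Theta_{t_N})|\le C_{s,D_0}\|g\|_{\mathcal C^s}\,\varepsilon^{\alpha(s)} .
$$

The proofs are deferred to Appendices B–D.

## 5 The effect of the noise structure on accuracy

### 5.1 Explicit form of the dropout noise structure

Write $\eta_k=1+\kappa\xi_k$, so that the $\xi_k$ are independent, bounded, centered and of unit variance. Let $\mathcal A$ be the family of subsets of $[m]$ with one or two elements. The vector
$$
X(\xi)=\Big(\prod_{k\in A}\xi_k\Big)_{A\in\mathcal A}
$$
is centered and has identity covariance. Let $X^j$ be its value at step $j$.

Put $\Psi(q,q')=\mathrm D\phi(q)^{\mathsf T}\phi(q')$. Since $\eta_k^2=\eta_k/p$, the block of $H$ belonging to neuron $k$ is
$$
H^{[k]}=\eta_k\Big(\mathrm D\phi(q_k)^{\mathsf T}y-\frac\lambda p\Psi(q_k,q_k)\Big)-\lambda\sum_{l\ne k}\eta_k\eta_l\Psi(q_k,q_l). \tag{3}
$$
Subtracting the mean gives
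$$
H^{[k]}-h^{[k]}=\kappa\xi_kh^{[k]}-\lambda\sum_{l\ne k}(\kappa\xi_l+\kappa^2\xi_k\xi_l)\Psi(q_k,q_l). \tag{4}
$$
This defines $S(\theta)\in\mathbb R^{D\times\mathcal A}$ through $H-h=SX$, and $SS^{\mathsf T}=\Sigma$.

### 5.2 Gaussian coupling of the noise

For $v\in\mathbb R^{\mathcal A}$, define
$$
|v|_*^2=\sum_{|A|=1}v_A^2+m\sum_{|A|=2}v_A^2 .
$$
Each row of $S$ has at most $m$ nonzero entries indexed by pairs. After the cutoff these are $O(1/m)$, so the rows are bounded in this stronger norm. For a deterministic sequence $f=(f_1,\dots,f_K)$ in $\mathbb R^{\mathcal A}$, set
$$
\|f\|_{\rm Lip}=\max_j|f_j|_*+K\max_{j<K}|f_{j+1}-f_j|_*,\qquad
\|f\|_{\rm BV}=\max_j|f_j|_*+\sum_{j<K}|f_{j+1}-f_j|_* .
$$

**Proposition 1.** *Let $m,K\ge1$ and $r\ge2$. For each inequality below, there is a coupling of $(X^j)_{j\le K}$ with i.i.d. standard Gaussian vectors $(G^j)_{j\le K}$ under which it holds for all $f$:*
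$$
\Big\|\sum_j\langle f_j,X^j-G^j\rangle\Big\|_r\le Cr^{3/2}\|f\|_{\rm Lip}, \tag{5}
$$
$$
\Big\|\sum_j\langle f_j,X^j-G^j\rangle\Big\|_r\le Cr^{3/2}\log^{3/2}(2K)\,\|f\|_{\rm BV}. \tag{6}
$$
*The constant $C$ depends only on $p$.*

### 5.3 Optimality of the rates

**Theorem 2.** *The constants in this theorem may depend on the given network.*

*(a) Fix a network, data and an initial value with $\Sigma_{ii}(\theta_0)>0$ for some $i$. For either drift, all small $\varepsilon$ and every coupling,*
$$
\mathbb E\max_{N\le N_T}|\theta_{N,i}-\Theta_{t_N,i}|\ge c\,\varepsilon\log(1/\varepsilon).
$$

*(b) Let $m=n=d=\lambda=T=1$, $\sigma=\sin$, $(x_1,y_1)=(1,0)$, $\theta_0=(1,\pi/2)$, $p\ne1/2$ and $b=b^{(2)}$. For every $s>0$ and $\varepsilon=1/N$ with $N$ large,*
$$
\sup_{\|g\|_{\mathcal C^s}\le1}|\mathbb Eg(\theta_N)-\mathbb Eg(\Theta_1)|\ge c_s\,\varepsilon^{\alpha(s)} .
$$

Thus the rates in Theorem 1(i), Theorem 1(iii), Corollary 1 and the fixed-width part of Theorem 1(ii) are optimal. The next result shows that the assumption we removed is a real restriction.

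**Proposition 2.** *Let $m=n=d=\lambda=1$, $\sigma(z)=z$, $(x_1,y_1)=(1,0)$ and $\theta_0=(1,1)$. Suppose that $b=b^{(1)}$, or that $b=b^{(2)}$ and $p<1/4$. Then $\mathbb E|\Theta^\circ_t|^6=\infty$ for all $\varepsilon,t>0$.*

Both results are proved in Appendix E.

## 6 Conclusion

The SME approximates dropout at strong order one and weak order two on every finite time interval, uniformly in the width under mean-field scaling. At fixed width, we have determined the pathwise rate and the weak rate on every Hölder class. We do not know whether $\log^3(1/\varepsilon)$ can be replaced by $\log(1/\varepsilon)$ uniformly in the width. Our constants are not uniform as $T\to\infty$ or $p\to0$.

## Appendix A. Preliminaries

Besides standard stochastic calculus, we use three published results. Throughout, $r\ge2$.

**(T1)** Martingale differences $\zeta_j$ in a Euclidean space satisfy
$$
\Big\|\sum_j\zeta_j\Big\|_r^2\le(r-1)\sum_j\|\zeta_j\|_r^2 .
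$$
The scalar case is in Rio (2009). The vector case follows by taking inner products with one independent standard Gaussian vector.

**(T2)** Define the symmetric Hermite tensors by $e^{\langle v,z\rangle-|v|^2/2}=\sum_{M\ge0}\langle v^{\otimes M},\mathcal H_M(z)\rangle/M!$. For a standard Gaussian vector $Z$ and a deterministic symmetric tensor $\mathsf T$, hypercontractivity (Janson, 1997, Chapter 5) gives
$$
\|\langle\mathsf T,\mathcal H_M(Z)\rangle\|_r\le(r-1)^{M/2}\sqrt{M!}\,|\mathsf T| .
$$

**(T3)** Let $X^j$ be i.i.d. bounded centered vectors with identity covariance. For every $K\ge2$, they can be coupled with i.i.d. standard Gaussian vectors $G^j$ so that
$$
\mathbb E\exp\Big(c\max_{N\le K}\Big|\sum_{j\le N}(X^j-G^j)\Big|\Big)\le K^C,
$$
where $c,C>0$ depend only on the law of $X^1$ (Zaitsev, 1998).

## Appendix B. A Priori Estimates

### B.1 Confinement of the dropout iteration

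*Proof of Lemma 1.* Since $\sigma$ is Lipschitz, the operator norm of $\mathrm D\phi(q)$ is at most $c_1(1+|q|)$, with $c_1$ depending only on $c_0$ and $\sigma(0)$. Set
$$
E=c_0^3+Tc_0^2+1,\qquad R=(1+c_0)\exp\big(c_1\sqrt{TE}/p\big).
$$
Let $e_j=\lambda\sum_k\eta^j_k\phi(q_k)-y$, evaluated at $\theta_{j-1}$. At step $j$, neuron $k$ moves by $-\varepsilon\eta_k^j\mathrm D\phi(q_k)^{\mathsf T}e_j$.

Suppose that the claim holds for $\theta_0,\dots,\theta_{N-1}$, where $N\le N_T$. Then each neuron moves by at most $C_R\varepsilon$ in each of the first $N$ steps. Because $a\,\partial_a\phi=\phi$, step $j\le N$ increases $\lambda\sum_ka_k^2$ by at most
$$
-2\varepsilon\langle e_j+y,e_j\rangle+c_0C_R^2\varepsilon^2\le-\varepsilon|e_j|^2+\varepsilon|y|^2+c_0C_R^2\varepsilon^2 .
$$
The quantity $\lambda\sum_ka_k^2$ is nonnegative and starts at a value at most $c_0^3$. If $Tc_0C_R^2\varepsilon_0\le1$, summation gives $\varepsilon\sum_{j\le N}|e_j|^2\le E$. By Cauchy–Schwarz, every neuron of $\theta_N$ then satisfies
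$$
1+|q_k|\le(1+c_0)\prod_{j\le N}\big(1+c_1\varepsilon|e_j|/p\big)\le R .
$$
This closes the induction. ∎

In the rest of this appendix and in Appendix D, all coefficients are built from $\chi\phi$. We also take $\varepsilon_0\le\min\{1,T\}/3$.

### B.2 Estimates on the drift and covariance

**Lemma 2.** *For every $M$, uniformly in $\eta$ and $i,i'\in[D]$,*
$$
\|H_i(\cdot;\eta)\|_{C^M}+\|h_i\|_{C^M}+\|((\mathrm Dh)h)_i\|_{C^M}+\|\Sigma_{ii'}\|_{C^M}\le C_M. \tag{7}
$$
*For random vectors $V,V'$, the rows of $S$ satisfy*
$$
|S_i(V)|_*\le C,\qquad\big\||S_i(V)-S_i(V')|_*\big\|_r\le C\|V-V'\|_{(r)}. \tag{8}
$$

*Proof.* All derivatives of $\chi\phi$ are bounded independently of $n$. By (3), $H_i$ is a linear combination of functions of at most two neurons, each with bounded derivatives. The absolute values of the coefficients sum to at most $1/p+c_0/p^2$. This bounds $H_i$ and $h_i$. The other terms in (7) are bounded using
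$$
\|FF'\|_{C^M}\le C_M\|F\|_{C^M}\|F'\|_{C^M},\qquad\sum_{i'}\|\partial_{i'}h_i\|_{C^M}\le\|h_i\|_{C^{M+1}},
$$
and $\Sigma_{ii'}=\mathbb E_\eta[H_iH_{i'}]-h_ih_{i'}$.

If $i$ belongs to neuron $k$, then (4) and $\lambda\le c_0/m$ give $|S_i|_*\le C$ and
$$
|S_i(\theta)-S_i(\theta')|_*^2\le C\Big(|q_k-q_k'|^2+\frac1m\sum_l|q_l-q_l'|^2\Big).
$$
Minkowski's inequality in $L^{r/2}$ yields (8). ∎

We will also use two consequences of Taylor's formula and Hölder's inequality:
$$
\begin{aligned}
\|F(V)-F(V')\|_r&\le\|F\|_{C^1}\|V-V'\|_{(r)},\\
\|F(V)-F(V')-\langle\nabla F(V'),V-V'\rangle\|_r&\le\|F\|_{C^2}\|V-V'\|_{(2r)}^2 .
\end{aligned} \tag{9}
$$

### B.3 Linearization

Let $\bar\theta_t$ solve $\dot{\bar\theta}=h(\bar\theta)$ with initial value $\theta_0$. Put
$$
J_j=\mathrm Dh(\bar\theta_{t_{j-1}}),\qquad\bar S^j=S(\bar\theta_{t_{j-1}}),\qquad G^j=\varepsilon^{-1/2}(W_{t_j}-W_{t_{j-1}}).
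$$
Let $\|\cdot\|_{\infty\to\infty}$ denote the largest absolute row sum of a matrix. Lemma 2 gives
$$
\|J_j\|_{\infty\to\infty}\le C,\qquad|\bar S^j_i|_*\le C,\qquad|\bar S^{j+1}_i-\bar S^j_i|_*\le C\varepsilon. \tag{10}
$$

**Lemma 3.** *Let $\delta_N=\theta_N-\bar\theta_{t_N}$ and $\hat\delta_N=\Theta_{t_N}-\bar\theta_{t_N}$. Then*
$$
\delta_N=\varepsilon\sum_{j\le N}(J_j\delta_{j-1}+\bar S^jX^j)+\rho_N,\qquad
\hat\delta_N=\varepsilon\sum_{j\le N}(J_j\hat\delta_{j-1}+\bar S^jG^j)+\hat\rho_N,
$$
*where $\big\|\max_{N\le N_T}(|\rho_{N,i}|+|\hat\rho_{N,i}|)\big\|_r\le C_r\varepsilon$ for every $i$.*

*Proof.* By (T1) and the Burkholder–Davis–Gundy (BDG) inequality, each coordinate of the martingale part of either process is $O(\sqrt\varepsilon)$ in $L^r$. Gronwall's inequality, (7) and (9) give, for every $r\ge2$,
$$
\max_{N\le N_T}\|\delta_N\|_{(r)}+\sup_{t\le T}\|\Theta_t-\bar\theta_t\|_{(r)}\le C_r\sqrt\varepsilon. \tag{11}
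$$
For every starting point, BDG also gives
$$
\|\Theta_t-\Theta_{t'}\|_{(r)}\le C_r\varepsilon\qquad\text{if }|t-t'|\le\varepsilon. \tag{12}
$$

The first remainder is
$$
\begin{aligned}
\rho_N={}&\varepsilon\sum_{j\le N}\big[h(\theta_{j-1})-h(\bar\theta_{t_{j-1}})-J_j\delta_{j-1}\big]
+\sum_{j\le N}\int_{t_{j-1}}^{t_j}\big[h(\bar\theta_{t_{j-1}})-h(\bar\theta_t)\big]\mathrm dt\\
&+\varepsilon\sum_{j\le N}\big[S(\theta_{j-1})-\bar S^j\big]X^j .
\end{aligned}
$$
By (9) and (11), each step contributes $O(\varepsilon^2)$ to the first two sums, in the norm $\|\cdot\|_{(r)}$. The last sum is a martingale. Conditioning on $\eta^j$ and applying (9) to $H_i(\cdot;\eta^j)-h_i$ shows that its increments are $O(\varepsilon^{3/2})$. By (T1) and Doob's inequality, the maximum of each of its coordinates is $O(\varepsilon)$ in $L^r$.

The remainder $\hat\rho_N$ contains the same first two sums, with $\Theta_{t_{j-1}}$ and $\hat\delta_{j-1}$ in place of $\theta_{j-1}$ and $\delta_{j-1}$. It also contains the integrals of $b(\Theta_t)-h(\Theta_{t_{j-1}})$ over $[t_{j-1},t_j]$. Each is $O(\varepsilon^2)$ by (7), (9) and (12). The last contribution is the difference of the martingale parts. By BDG, (8) and (11), it satisfies
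$$
\Big\|\max_{N\le N_T}\Big|\sqrt\varepsilon\int_0^{t_N}S_i(\Theta_t)\,\mathrm dW_t-\varepsilon\sum_{j\le N}\langle\bar S^j_i,G^j\rangle\Big|\Big\|_r\le C_r\varepsilon. \tag{13}
$$
This proves the lemma. ∎

Each remainder depends on only one of the two processes. Lemma 3 therefore holds under every coupling.

### B.4 Removing the cutoff

*Proof of Theorem 1(iv).* The flow $\bar\theta$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ in (11) and using Lemma 1, we see that its neurons have norm at most $R$ on $[0,T]$.

Let $\mathcal M_i(t)=\sqrt\varepsilon\int_0^tS_i(\Theta)\,\mathrm dW$. By (7), $h$ is $C$-Lipschitz for the maximum norm. Gronwall's inequality gives
$$
\max_i\sup_{t\le T}|\Theta_{t,i}-\bar\theta_{t,i}|\le C\Big(\varepsilon+\max_i\sup_{t\le T}|\mathcal M_i(t)|\Big).
$$
The quadratic variation of $\mathcal M_i$ is at most $C\varepsilon$. Hence $\mathbb P(\sup_{t\le T}|\mathcal M_i|\ge x)\le2e^{-x^2/(2C\varepsilon)}$. After decreasing $\varepsilon_0$, a union bound shows that all neurons of $\Theta$ stay in $\{|q|\le R+1\}$ outside an event of probability $Cme^{-c/\varepsilon}$. The two equations have the same coefficients in that region, so local pathwise uniqueness gives the claim. ∎

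## Appendix C. Gaussian Coupling of the Dropout Noise

We prove Proposition 1. Constants in this appendix depend only on $p$. We view $X=(X^j)_{j\le K}$ and $f$ as elements of $\mathbb R^K\otimes\mathbb R^{\mathcal A}$, and write $|f|_*^2=\sum_j|f_j|_*^2$.

### C.1 A weighted embedding

Let $\bar u=\lceil\log_2K\rceil$. For $0\le u\le\bar u$, partition $[K]$ into the nonempty sets $\mathbb Z\cap(iK2^{-u},(i+1)K2^{-u}]$. These partitions $\mathcal P_u$ are nested, and the last consists of singletons. Every $I\in\mathcal P_u$ satisfies
$$
\tfrac12K2^{-u}\le|I|\le2K2^{-u}\quad\text{or}\quad|I|=1 ,
$$
and the lower bound holds in both cases. Since $K2^{-u}>1/2$, so does the upper bound.

Let $\mathsf E_u$ be the orthogonal projection that averages over each cell of $\mathcal P_u$. Put $\mathsf D_0=\mathsf E_0$ and $\mathsf D_u=\mathsf E_u-\mathsf E_{u-1}$. For weights $\omega_u>0$, to be chosen later, define
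$$
\mu_u=K2^{-u}\omega_u,\qquad\mathsf K=\sum_u\mu_u\mathsf E_u,\qquad\beta^2=2\sum_u\omega_u .
$$
On the range of $\mathsf D_u$, the matrix $\mathsf K$ acts as the scalar $\nu_u=\sum_{u'\ge u}\mu_{u'}\ge\mu_u$.

The entry $\mathsf K_{jj'}$ is the sum of the weights $\mu_u/|I|\le2\omega_u$ over the chain of cells containing both $j$ and $j'$. In particular, $\mathsf K_{jj}\le\beta^2$. Its entrywise powers satisfy the quadratic-form inequality
$$
\big(\mathsf K_{jj'}^M\big)_{j,j'}\preceq M\beta^{2M-2}\,\mathsf K. \tag{14}
$$
To see this, let $\tau_{u,I}\le\beta^2$ be the total weight of $I\in\mathcal P_u$ and its ancestors. Telescoping along the chain shows that the left side equals
$$
\sum_u\sum_{I\in\mathcal P_u}\big[\tau_{u,I}^M-(\tau_{u,I}-\mu_u/|I|)^M\big]\mathbf 1_I\mathbf 1_I^{\mathsf T}.
$$
Each bracket is at most $M\beta^{2M-2}\mu_u/|I|$, which proves (14).

Let $\mathsf M$ be the diagonal matrix on $\mathbb R^{\mathcal A}$ with entry $1$ on singletons and $1/m$ on pairs. Set
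$$
\Gamma=\mathsf K\otimes\mathsf M,\qquad V=\Gamma^{1/2}X .
$$
In Sections C.2 and C.3, $f$ lies in the range of $\mathsf D_u$ in the time index and is supported on sets of a single size $s\in\{1,2\}$. Thus
$$
\Gamma f=\nu f,\qquad\nu=\nu_um^{1-s}.
$$
We write $F=\langle f,X\rangle$.

### C.2 Resampling one mask variable

Let $\xi'$ be an independent copy of $\xi=(\xi_k^j)$. Let $\Delta_{jk}$ denote the change caused by replacing $\xi^j_k$ by $\xi'^j_k$, and put $\zeta_{jk}=\xi'^j_k-\xi^j_k$. With $\mathbf e$ denoting standard basis vectors,
$$
\Delta_{jk}F=\zeta_{jk}c_{jk},\qquad\Delta_{jk}V=\zeta_{jk}\,\psi_j\otimes v_k(\xi^j),
$$
where
$$
\psi_j=\mathsf K^{1/2}\mathbf e_j,\qquad
v_k(\xi)=\mathbf e_{\{k\}}+m^{-1/2}\sum_{l\ne k}\xi_l\mathbf e_{\{k,l\}},\qquad
c_{jk}=\begin{cases}f_{j,\{k\}},&s=1,\\ \sum_{l\ne k}f_{j,\{k,l\}}\xi^j_l,&s=2.\end{cases}
$$
Neither $c_{jk}$ nor $v_k(\xi^j)$ involves $\xi_k^j$. For $M\ge1$, define the symmetric tensors
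$$
\mathsf T_M=\frac1{2s}\sum_{j,k}\Delta_{jk}F\,(\Delta_{jk}V)^{\otimes M}.
$$

**Lemma 4.** *We have $\mathbb E\mathsf T_2=0$. There is $C_1$ such that, for all $M\ge1$,*
$$
\|\mathsf T_M-\mathbb E\mathsf T_M\|_r\le r(C_1\beta)^M|f|,\qquad
|\mathbb E\mathsf T_M|\le C_1^M\beta^{M-1}\sqrt\nu\,|f| .
$$

*Proof.* After reordering tensor factors,
$$
\mathsf T_M=\frac1{2s}\sum_j\psi_j^{\otimes M}\otimes\sum_k\zeta_{jk}^{M+1}c_{jk}\,v_k(\xi^j)^{\otimes M}. \tag{15}
$$
For two standardized masks $\xi,\tilde\xi\in\mathbb R^m$,
$$
\langle v_k(\xi),v_{k'}(\tilde\xi)\rangle=
\begin{cases}1+m^{-1}\sum_{l\ne k}\xi_l\tilde\xi_l,&k=k',\\ m^{-1}\xi_{k'}\tilde\xi_k,&k\ne k'.\end{cases} \tag{16}
$$
The Gram matrix of $(v_k(\xi)^{\otimes M})_k$ therefore has absolute row sums at most $C^M$. Consequently,
$$
\Big|\sum_kx_kv_k(\xi)^{\otimes M}\Big|\le C^M|x|\qquad(x\in\mathbb R^m). \tag{17}
$$

*The fluctuation.* Since $|\psi_j|\le\beta$, the $j$-th summand of (15) has norm at most $(C\beta)^M|(c_{jk})_k|$. By (T1), $\|(c_{jk})_k\|_r\le C\sqrt r\,|f_j|$. The summands are independent, so a second application of (T1) proves the first bound.

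*The mean.* The variable $\zeta_{jk}$ is independent of $c_{jk}v_k(\xi^j)^{\otimes M}$. Hence
$$
\mathbb E\mathsf T_M=\frac{\mathbb E\zeta_{11}^{M+1}}{2s}\sum_j\psi_j^{\otimes M}\otimes\mathcal Rf_j,\qquad
\mathcal Rf_j:=\sum_k\mathbb E\big[c_{jk}v_k(\xi^j)^{\otimes M}\big].
$$
The linear map $\mathcal R$ does not depend on $j$. As $\zeta_{11}$ is symmetric, $\mathbb E\mathsf T_2=0$. By (14),
$$
\Big|\sum_j\psi_j^{\otimes M}\otimes\mathcal Rf_j\Big|^2
\le\|\mathcal R\|_{\rm op}^2\sum_{j,j'}\mathsf K_{jj'}^M\langle f_j,f_{j'}\rangle
\le\|\mathcal R\|_{\rm op}^2\,M\beta^{2M-2}\nu_u|f|^2 .
$$
It remains to prove
$$
\|\mathcal R\|_{\rm op}^2\le C^Mm^{1-s}. \tag{18}
$$
For $s=1$, this follows from (17).

For $s=2$, write $\mathcal Rf_j=\sum_{k\ne l}f_{j,\{k,l\}}z_{kl}$, where the sum runs over ordered pairs and $z_{kl}=\mathbb E[\xi_lv_k(\xi)^{\otimes M}]$. With $\xi$ and $\tilde\xi$ independent,
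$$
\langle z_{kl},z_{k'l'}\rangle=\mathbb E\big[\xi_l\tilde\xi_{l'}\langle v_k(\xi),v_{k'}(\tilde\xi)\rangle^M\big].
$$
We estimate this expectation from (16) in three cases. Polynomial factors in $M$ are absorbed into $C^M$.

1. If $k\ne k'$, it vanishes unless $l=k'$ and $l'=k$. In that case its absolute value is at most $C^M/m$.
2. If $k=k'$ and $l=l'$, deleting the summand $\xi_l\tilde\xi_l/m$ from (16) makes it zero. The mean value theorem then gives the bound $C^M/m$.
3. If $k=k'$ and $l\ne l'$, it becomes zero when the summand $l$, the summand $l'$, or both are deleted. We may therefore replace the $M$-th power by its mixed second difference in these two summands. This gives the bound $C^M/m^2$.

Each row of the Gram matrix of $(z_{kl})$ has at most two nonzero entries of the first two kinds and at most $m$ of the third. Its absolute row sums are thus at most $C^M/m$. Since $\sum_{k\ne l}f_{j,\{k,l\}}^2=2|f_j|^2$, this proves (18). ∎

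### C.3 Transport along the heat flow

Let $Z$ be an independent standard Gaussian vector in $\mathbb R^K\otimes\mathbb R^{\mathcal A}$. For $t\ge t_*:=4C_1^2r\beta^2$, set
$$
U_t=V+\sqrt t\,Z,\qquad
\mathsf v_t(x)=\frac{\mathbb E[Z\mid U_t=x]}{2\sqrt t}=\frac{x-\mathbb E[V\mid U_t=x]}{2t}.
$$
The vector $V$ takes finitely many values, so $\mathsf v_t$ is smooth. Its Jacobian is $(\mathrm{Id}-t^{-1}\operatorname{Cov}(V\mid U_t=x))/(2t)$, which is bounded. For smooth compactly supported $\varphi$,
$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\varphi(U_t)=\mathbb E\langle\nabla\varphi(U_t),\mathsf v_t(U_t)\rangle .
$$
A solution of a continuity equation with a Lipschitz velocity field is transported by the flow of that field (Ambrosio et al., 2008, Section 8.1). Therefore the solution of
$$
\frac{\mathrm d}{\mathrm dt}\hat U_t=\mathsf v_t(\hat U_t),\qquad\hat U_{t_*}=U_{t_*},
$$
has the law of $U_t$ at each time $t$.

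Put $Y_t=(\Gamma+t)^{-1/2}\hat U_t$. This process does not depend on $f$. Differentiating, and using $\langle f,U_t\rangle=\sqrt\nu F+\sqrt t\langle f,Z\rangle$, we obtain
$$
\|\langle f,\dot Y_t\rangle\|_r=\frac{\sqrt\nu}{2(\nu+t)^{3/2}}\Big\|\mathbb E\big[F-\sqrt{\nu/t}\,\langle f,Z\rangle\,\big|\,U_t\big]\Big\|_r. \tag{19}
$$

To estimate the conditional expectation, note that $\sum_{j,k}\mathbb E[\Delta_{jk}F\mid\xi]=-sF$. Exchanging $\xi^j_k$ and $\xi'^j_k$ gives, for bounded or linear $\varphi$,
$$
\mathbb E[F\varphi(U_t)]=\frac1{2s}\sum_{j,k}\mathbb E\big[\Delta_{jk}F\,\big(\varphi(U_t+\Delta_{jk}V)-\varphi(U_t)\big)\big]. \tag{20}
$$
Linear functions $\varphi$ show that $\mathbb E\mathsf T_1=\mathbb E[FV]=\sqrt\nu f$. For bounded $\varphi$, a translation of $Z$ replaces the difference in (20) by
$$
\varphi(U_t)\Big(\exp\Big(\frac{\langle\Delta_{jk}V,Z\rangle}{\sqrt t}-\frac{|\Delta_{jk}V|^2}{2t}\Big)-1\Big).
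$$
The Hermite expansion of this exponential converges in $L^r$ by (T2). Thus
$$
\mathbb E[F\mid U_t]=\mathbb E\Big[\sum_{M\ge1}\frac{t^{-M/2}}{M!}\langle\mathsf T_M,\mathcal H_M(Z)\rangle\,\Big|\,U_t\Big].
$$
The contribution of $\mathbb E\mathsf T_1$ cancels the Gaussian term in (19). Apply Jensen's inequality, (T2) conditionally on $(\xi,\xi')$, and Lemma 4. The norm on the right of (19) is then at most
$$
\sum_{M\ge1}\Big(\frac rt\Big)^{M/2}\|\mathsf T_M-\mathbb E\mathsf T_M\|_r+\sum_{M\ge3}\Big(\frac rt\Big)^{M/2}|\mathbb E\mathsf T_M|
\le Cr^{3/2}\Big(\frac\beta{t^{1/2}}+\frac{\beta^2\sqrt\nu}{t^{3/2}}\Big)|f| .
$$
Here the geometric series converge because $C_1\beta\sqrt{r/t}\le1/2$. Moreover,
$$
\int_0^\infty\frac{\sqrt\nu\,\mathrm dt}{(\nu+t)^{3/2}t^{1/2}}=\frac2{\sqrt\nu},\qquad
\int_{t_*}^\infty\frac{\nu\,\mathrm dt}{(\nu+t)^{3/2}t^{3/2}}\le\frac2{\sqrt{\nu t_*}} .
$$
It follows that
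$$
\int_{t_*}^\infty\|\langle f,\dot Y_t\rangle\|_r\,\mathrm dt\le Cr^{3/2}\beta\,\nu^{-1/2}|f|. \tag{21}
$$

The vectors $f$ under consideration span the whole space. Hence $Y_t$ converges in $L^r$ to a vector $G$. Since $Y_t$ has the law of $(\Gamma+t)^{-1/2}(V+\sqrt tZ)$, the limit $G$ is standard Gaussian. The pair $(X,G)$ is our coupling.

At the initial time,
$$
\langle f,X-Y_{t_*}\rangle=\Big(1-\sqrt{\tfrac\nu{\nu+t_*}}\Big)F-\sqrt{\tfrac{t_*}{\nu+t_*}}\,\langle f,Z\rangle .
$$
Both coefficients have absolute value at most $\sqrt{t_*/\nu}$. Also $\|F\|_r\le Cr|f|$ by (T1). For $s=2$, this follows by applying (T1) twice to $F=\sum_{j,k}\xi_k^j\sum_{l<k}f_{j,\{k,l\}}\xi_l^j$. Combining these bounds with (21) gives
$$
\|\langle f,X-G\rangle\|_r\le Cr^{3/2}\beta\,\nu^{-1/2}|f|=Cr^{3/2}\beta\,\nu_u^{-1/2}|f|_* .
$$

### C.4 Choice of the weights

Decomposing an arbitrary $f$ according to $u$ and $s$, we get
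$$
\|\langle f,X-G\rangle\|_r\le Cr^{3/2}\beta\sum_{u=0}^{\bar u}\frac{|\mathsf D_uf|_*}{\sqrt{K2^{-u}\omega_u}}. \tag{22}
$$
We have $|\mathsf D_0f|_*\le\sqrt K\max_j|f_j|_*$. For $u\ge1$,
$$
|\mathsf D_uf|_*^2\le|f-\mathsf E_{u-1}f|_*^2\le\sum_{I\in\mathcal P_{u-1}}|I|\max_{j,j'\in I}|f_j-f_{j'}|_*^2 .
$$
Thus, for all $u$,
$$
|\mathsf D_uf|_*\le C\sqrt K\,2^{-u}\|f\|_{\rm Lip},\qquad|\mathsf D_uf|_*\le C\sqrt{K2^{-u}}\,\|f\|_{\rm BV}.
$$

Choose $\omega_u=2^{-u/2}$. Then $\beta\le C$, and the summands in (22) are at most $C2^{-u/4}\|f\|_{\rm Lip}$. This proves (5).

Choose $\omega_u=1$. Then $\beta^2=2(\bar u+1)$, and each of the $\bar u+1$ summands is at most $C\|f\|_{\rm BV}$. This proves (6). ∎

## Appendix D. Proof Details for the Main Theorem

### D.1 Strong accuracy of order one

The vector $X^j$ determines the mask $\eta^j$. Any coupling of $(X^j)$ and $(G^j)$ extends to a coupling of the masks and $W$: take $\sqrt\varepsilon G^j$ as the increments of $W$, insert independent Brownian bridges, and continue independently afterwards.

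Let $E_N=\theta_N-\Theta_{t_N}$. By Lemma 3, $E_N=E_N'+E_N''$, where $E_0'=E_0''=0$ and
$$
E_N'=\varepsilon\sum_{j\le N}J_jE'_{j-1}+\varepsilon\sum_{j\le N}\bar S^j(X^j-G^j),\qquad
E_N''=\varepsilon\sum_{j\le N}J_jE''_{j-1}+\rho_N-\hat\rho_N .
$$
For a sequence of random vectors, write $[\![V]\!]_N=\max_i\|\max_{j\le N}|V_{j,i}|\|_r$. By (10),
$$
[\![E'']\!]_N\le C\varepsilon\sum_{j<N}[\![E'']\!]_j+C_r\varepsilon .
$$
Gronwall's inequality, applied in the same way to both sequences, yields
$$
[\![E'']\!]_{N_T}\le C_r\varepsilon,\qquad
[\![E']\!]_{N_T}\le C\varepsilon\max_i\Big\|\max_{N\le N_T}\Big|\sum_{j\le N}\langle\bar S_i^j,X^j-G^j\rangle\Big|\Big\|_r. \tag{23}
$$

*Proof of Theorem 1(i).* Fix $N\ge1$. Let $\Pi_j=(\mathrm{Id}+\varepsilon J_N)\cdots(\mathrm{Id}+\varepsilon J_{j+1})$, with $\Pi_N=\mathrm{Id}$. If $f_j$ is the $i$-th row of $\Pi_j\bar S^j$, then
$$
E'_{N,i}=\varepsilon\sum_{j\le N}\langle f_j,X^j-G^j\rangle .
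$$
By (10), $\|\Pi_j\|_{\infty\to\infty}\le C$ and $\|\Pi_{j+1}-\Pi_j\|_{\infty\to\infty}\le C\varepsilon$. Hence $|f_j|_*\le C$ and $|f_{j+1}-f_j|_*\le C\varepsilon$. Since $N\varepsilon\le T$, we have $\|f\|_{\rm Lip}\le C$.

The coupling (5) with $K=N$ therefore gives $\|E'_{N,i}\|_r\le C_r\varepsilon$ for every $i$. Together with (23), this proves the strong bound. The bound for $C^1$ test functions follows from (9). ∎

*Proof of Theorem 1(ii).* Take $K=N_T$. By (10), the sequences $f_j=\mathbf 1_{\{j\le N\}}\bar S^j_i$ satisfy $\|f\|_{\rm BV}\le C$, uniformly in $N$ and $i$. Use the coupling (6) with exponent $r'=\max\{r,\log K\}$. For any random variables $\zeta_1,\dots,\zeta_K$,
$$
\Big\|\max_N|\zeta_N|\Big\|_r\le K^{1/r'}\max_N\|\zeta_N\|_{r'}\le e\max_N\|\zeta_N\|_{r'} .
$$
The last norm in (23) is thus at most $C_r\log^3(1/\varepsilon)$.

For the second assertion, use the coupling (T3). It gives $\|\max_N|\sum_{j\le N}(X^j-G^j)|\|_r\le C_{r,m}\log K$. Summation by parts and (10) give the same bound, up to a constant, for the last norm in (23). ∎

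### D.2 Semigroup expansion with accuracy of order two

*Proof of Theorem 1(iii).* We follow the usual semigroup comparison, keeping track of the dimension. Let $P$ and $Q$ be the transition operators of one dropout step and of the SME over time $\varepsilon$.

First,
$$
\|Pg\|_{C^3}\le(1+C\varepsilon)\|g\|_{C^3}. \tag{24}
$$
Indeed, a derivative of $g(\theta+\varepsilon H)$ equals the same derivative of $g$, evaluated at $\theta+\varepsilon H$, plus additional terms. Each additional term is a derivative of $g$ multiplied by one or more derivatives of functions $\varepsilon H_i$. Sum first over the differentiation indices that fall on these factors. By (7), each factor contributes at most $C\varepsilon$. The remaining sum is at most $\|g\|_{C^3}$, which proves (24).

Next, start the SME at an arbitrary $\theta$ and put $\Delta(t)=\Theta_t-\theta$. Its generator $\mathcal L=b\cdot\nabla+\frac\varepsilon2\Sigma:\nabla^2$ satisfies $\|\mathcal LF\|_{C^M}\le C_M\|F\|_{C^{M+2}}$ by (7). Also $\mathcal Lb_i=((\mathrm Dh)h)_i+O(\varepsilon)$. Applying Dynkin's formula twice,
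$$
\mathbb E\Delta_i(\varepsilon)=\varepsilon b_i+\tfrac{\varepsilon^2}2\mathcal Lb_i+O(\varepsilon^3)=\varepsilon h_i+O(\varepsilon^3).
$$
By (9) and (12), $\mathbb E[\Delta_i(t)b_{i'}(\Theta_t)]=th_ih_{i'}+O(\varepsilon^2)$ for $t\le\varepsilon$. Itô's formula then gives
$$
\begin{aligned}
\mathbb E[\Delta_i(\varepsilon)\Delta_{i'}(\varepsilon)]
&=\int_0^\varepsilon\mathbb E\big[\Delta_i(t)b_{i'}(\Theta_t)+\Delta_{i'}(t)b_i(\Theta_t)+\varepsilon\Sigma_{ii'}(\Theta_t)\big]\mathrm dt\\
&=\varepsilon^2(h_ih_{i'}+\Sigma_{ii'})+O(\varepsilon^3).
\end{aligned}
$$
All errors are uniform in $\theta,i,i',m$. The leading terms are exactly the first two moments of the dropout increment $\varepsilon H$. Every mixed absolute third moment of either increment is $O(\varepsilon^3)$, by (7) and (12). Taylor's formula therefore gives
$$
\sup|(Q-P)g|\le C\varepsilon^3\|g\|_{C^3}.
$$

Finally, $Q^N-P^N=\sum_{j=0}^{N-1}Q^j(Q-P)P^{N-1-j}$, and $Q$ contracts the supremum norm. By (24), the total error is at most $CN\varepsilon^3e^{CT}\|g\|_{C^3}\le C\varepsilon^2\|g\|_{C^3}$. ∎

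### D.3 Hölder test functions

*Proof of Corollary 1.* For $s\le1$, use the coupling of Theorem 1(i). For $s>3$, use Theorem 1(iii).

For $1<s\le3$, convolve $g$ in its $D_0$ variables with an even mollifier at scale $\sqrt\varepsilon$. The resulting function $g_\varepsilon$ satisfies
$$
\|g-g_\varepsilon\|_{C^1}\le C_{s,D_0}\,\varepsilon^{(s-1)/2}\|g\|_{\mathcal C^s},\qquad
\|g_\varepsilon\|_{C^3}\le C_{s,D_0}\,\varepsilon^{(s-3)/2}\|g\|_{\mathcal C^s}.
$$
Apply Theorem 1(i) to $g-g_\varepsilon$ and Theorem 1(iii) to $g_\varepsilon$. Both errors have order $\varepsilon^{(s+1)/2}$. ∎

## Appendix E. Lower Bounds and the Moment Assumption

### E.1 The pathwise lower bound

*Proof of Theorem 2(a).* By continuity, there are $\tau,v>0$ such that the independent Gaussian variables $\gamma_j=\langle\bar S_i^j,G^j\rangle$ have variance at least $v$ for $j\le\tau/\varepsilon$. Split these indices into consecutive blocks of length $\ell=\lceil\delta\log(1/\varepsilon)\rceil$, where $\delta>0$ will be fixed below. For small $\varepsilon$, there are at least $\varepsilon^{-1/2}$ complete blocks $I$. Hence
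$$
\mathbb E\max_I\Big|\sum_{j\in I}\gamma_j\Big|\ge c\sqrt{\ell\log(1/\varepsilon)},
$$
with $c$ independent of $\delta$.

Over one block, the $i$-th coordinate of dropout moves by at most $C\varepsilon\ell$. The same bound holds for the integrated drift of $\Theta_{t,i}$. Comparing the processes at the two ends of each block and using (13), we obtain under every coupling
$$
2\,\mathbb E\max_N|\theta_{N,i}-\Theta_{t_N,i}|\ge(c\sqrt\delta-C\delta)\,\varepsilon\log(1/\varepsilon)-C\varepsilon .
$$
Choose $\delta$ so that $c\sqrt\delta>C\delta$. ∎

### E.2 The weak lower bounds

*Proof of Theorem 2(b).* By Theorem 1(iv), we may replace $\Theta$ by $\Theta^\circ$. Both processes stay on the line $w=\pi/2$, where $h=(-a/p,0)$ and $S=\kappa h$. Denote their outer weights at time $1$ by $a_N$ and $A$.

With $\ell=-\log(1-\varepsilon/p^2)$ and $B\sim\mathrm{Bin}(N,p)$, we have $\log a_N=-\ell B$. The SME is a geometric Brownian motion, and
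$$
\log A\sim\mathcal N\Big(-\frac1p-\frac\varepsilon{2p^3},\ \frac{\varepsilon(1-p)}{p^3}\Big).
$$
Expanding $\ell$ shows that the means of $\log a_N$ and $\log A$ differ by $O(\varepsilon^2)$, and so do their variances. The third cumulant of $\log a_N$ is $-k_3\varepsilon^2+O(\varepsilon^3)$, where $k_3=(1-p)(1-2p)/p^5\ne0$.

Choose $\zeta\in C_c^\infty(0,\infty)$ equal to one near $e^{-1/p}$. By Hoeffding's inequality and the Gaussian tail bound, $\zeta(a_N)=\zeta(A)=1$ outside events of probability $O(e^{-c/\varepsilon})$. For $\omega\ge1$, the function
$$
g_\omega(a,w)=\zeta(a)e^{\mathrm i\omega\log a}
$$
satisfies $\|g_\omega\|_{\mathcal C^s}\le C_s\omega^s$. Complex test functions suffice, since we can pass to a real or imaginary part. We make three choices.

1. Take $\omega=2\pi/\ell\asymp1/\varepsilon$. Then $\mathbb Eg_\omega(\theta_N)\to1$ and $\mathbb Eg_\omega(\Theta^\circ_1)\to0$. This gives the lower bound $c_s\varepsilon^s$.

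2. Take $\omega=\varepsilon^{-1/2}$. Expanding the logarithm of the Bernoulli characteristic function to third order gives
$$
\frac{\mathbb Ee^{\mathrm i\omega\log a_N}}{\mathbb Ee^{\mathrm i\omega\log A}}=\exp\Big(\frac{\mathrm ik_3}6\sqrt\varepsilon+O(\varepsilon)\Big).
$$
The denominator has modulus $e^{-(1-p)/(2p^3)}$. This gives the lower bound $c_s\varepsilon^{(s+1)/2}$.

3. Take the fixed function $g(a,w)=\zeta(a)a$. Both weights have bounded second moments, so the factor $\zeta$ changes their means by an exponentially small amount. Moreover,
$$
\frac{\mathbb Ea_N}{\mathbb EA}=\frac{(1-\varepsilon/p)^N}{\exp(-1/p-\varepsilon/(2p^2))}=1-\frac{\varepsilon^2}{3p^3}+O(\varepsilon^3).
$$
This gives the lower bound $c_s\varepsilon^2$.

The largest of the three bounds has order $\varepsilon^{\alpha(s)}$. ∎

### E.3 Failure of the sixth-moment bound

*Proof of Proposition 2.* Put $\gamma=\sqrt\varepsilon\,\kappa/p$. Let $\iota=0$ for the drift $b^{(1)}$ and $\iota=1$ for $b^{(2)}$. The diagonal is invariant, so $\Theta^\circ_t=(z_t,z_t)$ with
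$$
\mathrm dz=-\Big(\frac{z^3}p+\iota\frac{3\varepsilon z^5}{2p^2}\Big)\mathrm dt-\gamma z^3\,\mathrm dW,\qquad z_0=1 .
$$
By Itô's formula, the substitution $\varrho=1/(2\gamma z^2)$ transforms this equation into
$$
\mathrm d\varrho=\Big(\frac1{p\gamma}+\frac{\mathfrak d-1}{2\varrho}\Big)\mathrm dt+\mathrm dW,\qquad
\mathfrak d=\frac52+\frac{3\iota p}{2(1-p)} .
$$
The hypotheses give $2<\mathfrak d<3$.

By Girsanov's theorem, the constant drift can be removed on $[0,t]$ by an equivalent change of measure. Its density $\mathcal E$ is lognormal, so it has moments of all orders. Under the new measure, $\varrho$ is a Bessel process of dimension $\mathfrak d$. It stays in $(0,\infty)$, so the substitution is valid for all times. Its density at time $t$ is comparable to $x^{\mathfrak d-1}$ near zero. Hölder's inequality now gives
$$
\infty=\mathbb E\big[\mathcal E\varrho_t^{-\mathfrak d}\big]\le\|\mathcal E\|_{3/(3-\mathfrak d)}\big(\mathbb E\varrho_t^{-3}\big)^{\mathfrak d/3}.
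$$
Hence $\mathbb Ez_t^6=(2\gamma)^{-3}\,\mathbb E\varrho_t^{-3}=\infty$. ∎
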